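# A Sharp Stability Law for Multi-Issue Elections with Bounded Negative Representation

Claude

*Autonomous unpublished manuscript*

**A citizen is negatively represented if a shift in her opinion pushes the election outcome the other way. Siegenfeld and Bar-Yam [1] showed that, on a single issue, excluding this possibility excludes instability, and they outlined an extension to many issues. Here we determine how much stability is guaranteed on $d\ge2$ issues. We consider translationally invariant elections whose outcome lies in the convex hull of the opinions, with opinions in $[-1,1]^d$ and with the number of citizens at least a constant multiple of $d$. If nobody is negatively represented and each citizen shifts by at most $\epsilon$ on each issue, the largest possible swing on an issue is $(2+o(1))(d-1)\,\epsilon\ln(1/\epsilon)$ as $\epsilon\to0$. Allowing a total negative representation of $\nu$ multiplies this by exactly $1+2\nu$. Thus the qualitative theorem holds in every dimension, but the linear bound behind it fails as soon as there are two issues. We construct elections without negative representation in which the sensitivity to one citizen is infinite, and in which shifts of order $1/d$ cause a swing that does not shrink with $d$.**

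Consider $N\ge3$ citizens with opinions $x=(x_1,\dots,x_N)$, where $x_i\in\mathbb R^d$ and each coordinate is an *issue*. We write $|\cdot|$ for Euclidean length and $\|\cdot\|$ for the largest absolute entry of a vector or profile. As in [1], an *election* assigns to each profile an outcome $y(x)\in\mathbb R^d$ that depends only on the distribution of opinions and satisfies *translational invariance*:

$$y(x_1+c,\dots,x_N+c)=y(x)+c.\tag{1}$$

Throughout, we also require *efficiency*: $y(x)$ lies in the convex hull of the opinions. This is Pareto efficiency for Euclidean preferences. We assume no continuity or other regularity.

Let $x+c\mathbf 1_G$ be the profile obtained when every member of a group $G$ shifts by $c$. An election has *backlash at most* $\nu\ge0$ if

$$c\cdot[y(x+c\mathbf 1_G)-y(x)]\ge-\nu|c|^2\qquad\text{for all }x,\ G,\ c.\tag{2}$$

By moving citizens one at a time, we see that $\nu=0$ is exactly the absence of negative representation in the multidimensional sense of [1]. For a smooth election with representation matrices $r_i=\partial y/\partial x_i$ [1,2], the least admissible $\nu$ is the supremum of $\sum_i\max(0,-v^Tr_iv)$ over profiles and unit vectors $v$. Backlash therefore measures the total negative representation along a direction.

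The *swing* $\Omega(\epsilon)$ of an election is the supremum of $\|y(x')-y(x)\|$ over profiles with $\|x\|,\|x'\|\le1$ and $\|x'-x\|\le\epsilon$. On one issue, $\Omega(\epsilon)\le(1+2\nu)\epsilon$ (section S1 A). On $d\ge2$ issues, the swing is governed by the scaling variable

$$\delta=(1+2\nu)(d-1)\,\epsilon.\tag{3}$$

We prove three results, in which $C$ is an absolute constant. First, every election with backlash at most $\nu$ is continuous, and for $\delta\le1/4$,

$$\Omega(\epsilon)\le2\delta\left[\ln\frac d\delta+C\right].\tag{4}$$

Second, under the same assumptions,

$$\Omega(\epsilon)\le C\,\delta\ln\frac K\delta,\qquad K=\min\{d,\ \lceil N/d\rceil,\ \ln N\}.\tag{5}$$

Third, for every $\nu\ge0$, $N\ge Cd$ and $0<\eta\le1/C$, there is an election with backlash at most $\nu$ such that, for all $\epsilon>0$,

$$\Omega(\epsilon)\ge2(1-C\eta)\,\delta\ln\frac{\eta^3}{4\delta}.\tag{6}$$

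The upper bounds are proved in sections S1 A–C, and the construction is given in sections S1 D–G.

Let $\Omega^*(\epsilon)$ be the supremum of the swing over elections with backlash at most $\nu$. Letting $\epsilon\to0$ and then $\eta\to0$ in eqs. (4) and (6), we find that for fixed $d\ge2$, $\nu\ge0$ and $N\ge Cd$,

$$\boxed{\ \lim_{\epsilon\to0}\frac{\Omega^*(\epsilon)}{\epsilon\ln(1/\epsilon)}=2(d-1)(1+2\nu).\ }\tag{7}$$

Eqs. (5) and (6) also give a uniform statement. Whenever $N\ge Cd$ and $\delta$ is below both $1/K$ and a small absolute constant, $\Omega^*$ is within absolute constant factors of $\delta\ln(1/\delta)$. The number of issues, the size of the shift and the backlash then enter only through $\delta$.

The logarithm arises because eq. (2) constrains only the symmetric part of $r_i$. The antisymmetric part describes a sideways response, in which a shift on one issue moves the outcome on another. In the language of elasticity, the symmetric part is a strain and the antisymmetric part is a rotation. Bounded strain allows the rotation to change by a bounded amount each time the length scale is halved, as it does in a logarithmic spiral [4–6].

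The factor $d-1$ is less obvious. Eq. (1) forces $\sum_ir_i=I$, so there is a fixed budget of representation. Our construction divides the electorate into pairs of opposing blocs. Each pair drives a spiral along a different combination of issues, given by a row of a Hadamard matrix. Together the pairs stay within the budget, while their sideways responses all add up on one issue.

For $\nu=0$, the construction shows two ways in which the theorem of [1] cannot be strengthened. The response to a single citizen, divided by the size of her shift, can diverge (section S1 G). In addition, taking $\eta=1/(2C)$ and $\delta=\kappa\equiv\eta^3/(4e)$ in eq. (6) shows that shifts of $\kappa/(d-1)$ can cause a swing of at least $\kappa$. The constant $\kappa$ is small, but it is the same for every $d$.

In the other direction, eq. (5) gives a lower bound on negative representation. If an election with backlash at most $\nu$ has swing $\Omega>0$ under shifts of size $\epsilon$, then

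$$1+2\nu\ \ge\ \frac{\Omega}{C'(d-1)\,\epsilon\,\ln(4K/\Omega)}\tag{8}$$

for an absolute constant $C'$ (section S1 C). In particular, no finite backlash is compatible with a response of order $\epsilon^\alpha$ with $\alpha<1$, such as occurs at a mean-field critical point.

These results indicate when a large swing is evidence of negative representation. On one issue, any swing larger than the shift suffices. On $d$ issues and for small shifts, the swing must exceed the shift by a factor of about $2(d-1)\ln(1/\epsilon)$ before this conclusion follows from eq. (1) and efficiency alone. Two questions remain open. We do not know whether $K$ can be removed from eq. (5), where it adds at most $\ln\ln N$ to the logarithm. We also do not know whether our extremal elections arise as equilibria of a natural model of candidate competition.

## S1. Methods

We write $n=d-1$ and $\Lambda=1+2\nu$, so that $\delta=\Lambda n\epsilon$. For $p\in\mathbb R^N$, the shift $p\otimes v$ moves citizen $i$ by $p_iv$. The letter $C$ denotes absolute constants that may change from line to line.

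### A. Continuity and smoothing

By eq. (1), shifting $G$ by $c$ has the same effect as shifting its complement by $-c$ and adding $c$ to the outcome. This is the observation behind the proof in [1]. Together with eq. (2), it gives

$$-\nu|c|^2\le c\cdot[y(x+c\mathbf 1_G)-y(x)]\le(1+\nu)|c|^2.\tag{9}$$

Let $x$ range over a bounded set, and put $g(c)=y(x+c\mathbf 1_{\{i\}})$. Efficiency gives a uniform bound $|g(c)|\le B$ for $|c|\le1$. If $|c|=t^2\le1$ and $|b|=t$, then

$$\begin{aligned}b\cdot[g(c)-g(0)]&=b\cdot[g(b)-g(0)]-(b-c)\cdot[g(b)-g(c)]-c\cdot[g(b)-g(c)]\\&\le(1+\nu)t^2+4\nu t^2+2Bt^2.\end{aligned}$$

The direction of $b$ is arbitrary, so $|g(c)-g(0)|\le(1+5\nu+2B)|c|^{1/2}$. Moving the citizens in turn shows that $y$ is continuous.

Now convolve $y$ with a smooth probability density of small support. This preserves eqs. (1) and (9), the result satisfies $\|y(x)\|\le\|x\|+1$, and it converges to the original election as the support shrinks. The upper bounds use only these properties, so in proving them we may take $y$ to be smooth.

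Let $S_i=(r_i+r_i^T)/2$. Then $\sum_iS_i=I$, and eq. (9) gives $-\nu I\preceq\sum_{i\in G}S_i\preceq(1+\nu)I$. If $p$ equals $1$ on $G$ and $-1$ elsewhere, then $\sum_ip_iS_i=2\sum_{i\in G}S_i-I$. By convexity,

$$-\Lambda I\preceq\sum_ip_iS_i\preceq\Lambda I\qquad\text{whenever }\|p\|\le1.\tag{10}$$

For $d=1$, this gives $\Omega(\epsilon)\le\Lambda\epsilon$.

### B. Shifts within a plane

We need a classical estimate with its exact leading constant. Let $g:\mathbb C\to\mathbb C$ be smooth, with $|\bar\partial g|\le1$ and $|\operatorname{Re}g|\le5$ on the unit disc. Then for $|z|\le1/2$,

$$|g(z)-g(0)|\le\omega(|z|),\qquad\omega(t)\equiv2t\,[\ln(1/t)+C_0],\tag{11}$$

where $C_0\ge1$ is absolute. Note that $\omega$ is increasing on $(0,1]$.

To prove this, let

$$k(z)=\frac1\pi\int_{|w|<1}\frac{\bar\partial g(w)}{z-w}\,d^2w.$$

On the unit disc, $|k|\le4$ and $g-k$ is holomorphic. The real part of $g-k$ is bounded by $9$, so the interior gradient estimate for harmonic functions gives $|(g-k)'|\le C$ for $|z|\le1/2$. Furthermore,

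$$|k(z)-k(0)|\le\frac{|z|}\pi\int_{|w|<1}\frac{d^2w}{|w|\,|z-w|}.$$

By scaling, the region $|w|\le2|z|$ contributes an absolute constant to this integral. The rest contributes at most $2\pi\int_{2|z|}^1ds/(s-|z|)\le2\pi\ln(1/|z|)$. This proves eq. (11).

Let $u$ be the unit vector of one issue, and let $v\perp u$ be any unit vector. For $\|x\|\le3$ and $\|p\|\le1$, consider

$$g(a+\mathrm ib)=(u+\mathrm iv)\cdot y\big(x+\Lambda^{-1}p\otimes(au+bv)\big).$$

By eq. (10), the symmetric part of its real Jacobian has eigenvalues in $[-1,1]$. Since $|\bar\partial g|$ is half the difference of these eigenvalues, $|\bar\partial g|\le1$. Also $|\operatorname{Re}g|\le5$ on the unit disc, so eq. (11) applies.

Write $y^\perp$ for the component of $y$ orthogonal to $u$. For $\|x\|\le3$ and $\|p\|\le1/2$, we obtain

$$|u\cdot[y(x+\Lambda^{-1}p\otimes u)-y(x)]|\le\|p\|,\tag{12}$$

$$|u\cdot[y(x+\Lambda^{-1}p\otimes v)-y(x)]|\le\omega(\|p\|),\tag{13}$$

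$$|y^\perp(x+\Lambda^{-1}p\otimes u)-y^\perp(x)|\le\omega(\|p\|).\tag{14}$$

Eq. (12) follows directly from eq. (10). Eqs. (13) and (14) follow from eq. (11) along the imaginary and real axes, where for eq. (14) we maximize over $v$.

To pass from $x$ to $x'$, change one issue at a time. Each step has $\|p\|\le\Lambda\epsilon=\delta/n$, so $u\cdot y$ changes by at most $\delta/n+n\,\omega(\delta/n)$ in total. This proves eq. (4).

### C. Shifts on all issues at once

Treating the issues separately costs the term $\ln d$ in eq. (4). To reduce it, we express the swing as a divergence and average that divergence over random shifts on the issue $u$.

Changing the issue $u$ first costs at most $\delta$. It therefore suffices to treat $x'=x+\epsilon c$ with $\|c\|\le1$ and every $c_i\perp u$. Identify $u^\perp$ with $\mathbb R^n$, and set $\theta_i=c_i/\sqrt n$, so that $|\theta_i|\le1$. With $x(t,p)=x+t\epsilon c+\Lambda^{-1}p\otimes u$, define

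$$\Delta(p)=u\cdot[y(x(1,p))-y(x(0,p))],\qquad W(p)=\int_0^1y^\perp(x(t,p))\,dt.$$

We must bound $|\Delta(0)|$. By eq. (14),

$$|W(p')-W(p)|\le\omega(\|p'-p\|)\qquad\text{if }\|p\|\le2\text{ and }\|p'-p\|\le\tfrac12.\tag{15}$$

For $b\in\mathbb R^N$, let $D_bW=\sum_ib_i\,\theta_i\cdot\partial W/\partial p_i$, and let $\mathbf 1$ be the vector of ones. The chain rule gives

$$\Delta(p)+\frac\delta{\sqrt n}D_{\mathbf 1}W(p)=2\epsilon\int_0^1\sum_iu^TS_ic_i\,dt.$$

Applying eq. (10) to each of the $n$ coordinates of the $c_i$ bounds the right side by $2\delta$ in absolute value. Eq. (12) gives $|\Delta(p)-\Delta(0)|\le2\|p\|$. Hence

$$\Big|\Delta(0)+\frac\delta{\sqrt n}D_{\mathbf 1}W(p)\Big|\le6\delta\qquad\text{for }\|p\|\le2\delta.\tag{16}$$

*Independent noise.* Fix a probability density on $[-1,1]$ that is the square of a smooth function supported in that interval. Let $\zeta\in\mathbb R^N$ have independent coordinates, each distributed as $\delta$ times a sample from this density. Put $\widetilde W(p)=\mathbb E\,W(p+\zeta)$. This function also satisfies eq. (15) when $\|p\|\le1$.

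Integration by parts gives $\partial_i\widetilde W(p)=\mathbb E[\alpha_i(W(p+\zeta)-W(p))]$, where $-\alpha_i$ is the logarithmic derivative of the density of $\zeta_i$. The $\alpha_i$ are independent, with mean zero and variance at most $C/\delta^2$. Thus, for $\|p\|\le\delta$,

$$|D_b\widetilde W(p)|\le\omega(\delta)\,\mathbb E\Big|\sum_ib_i\alpha_i\theta_i\Big|\le C\,|b|\ln(1/\delta).\tag{17}$$

We also need a bound in terms of $\|b\|$. For $\|q\|\le1$, the second derivative of the density of $\zeta$ along $q$ has integral zero and $L^1$ norm at most $CN^2/\delta^2$. By eq. (15), $|\partial_q^2\widetilde W|\le CN^2/\delta^2$ on $\|p\|\le1$. Taylor's formula with step $t=\delta^2/N^2$ then gives, for $\|p\|\le\delta$,

$$|\partial_q\widetilde W(p)|\le\omega(t)/t+C\le C\ln(N/\delta).$$

Let $Z$ be a standard Gaussian vector in $\mathbb R^n$, and define

$$\phi_i(Z)=\tfrac12e^{|\theta_i|^2/2}\sin(\theta_i\cdot Z),\qquad a_i(Z)=e^{|\theta_i|^2/2}\cos(\theta_i\cdot Z).$$

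Then $|\phi_i|\le1$, $|a_i|\le2$, $\mathbb E\,a_i=1$ and $\nabla\phi_i=a_i\theta_i/2$. Gaussian integration by parts gives $\mathbb E[Z\phi_i]=\theta_i/2$. Taking $q_i=b_i\phi_i(Z)$, we conclude that for $\|p\|\le\delta$,

$$|D_b\widetilde W(p)|=2\,\big|\mathbb E[Z\cdot\partial_q\widetilde W(p)]\big|\le C\sqrt n\,\|b\|\ln(N/\delta).\tag{18}$$

*Correlated noise.* Take independent copies $Z_1,\dots,Z_L$ of $Z$, independent also of $\zeta$. Set $\tau=\delta/L$ and $P=\tau\sum_k\phi(Z_k)$, so that $\|P\|\le\delta$. Integrating by parts in $Z_k$ gives

$$\frac\tau2\,\mathbb E\big[D_{a(Z_k)}\widetilde W(P)\big]=\mathbb E\big[Z_k\cdot\widetilde W(P)\big]=\mathbb E\Big[Z_k\cdot\big(\widetilde W(P)-\widetilde W(P-\tau\phi(Z_k))\big)\Big].$$

The second equality holds because $P-\tau\phi(Z_k)$ is independent of $Z_k$. The last expression is at most $\sqrt n\,\omega(\tau)$ in absolute value. Averaging over $k$, with $\bar a=L^{-1}\sum_ka(Z_k)$, we obtain

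$$\big|\mathbb E\,D_{\bar a}\widetilde W(P)\big|\le C\sqrt n\,\ln(L/\delta).\tag{19}$$

It remains to control $b=\mathbf 1-\bar a$. Each $b_i$ is an average of $L$ independent, bounded, centered variables. A variance computation and Hoeffding's inequality give, respectively,

$$\mathbb E|b|\le2\sqrt{N/L},\qquad\mathbb E\|b\|\le C\sqrt{(\ln N)/L}.$$

Choose either $L=\lceil N/d\rceil$ and use eq. (17), or $L=\lceil(\ln N)^3\rceil$ and use eq. (18). In both cases $\mathbb E|D_b\widetilde W(P)|\le C\sqrt n\ln(1/\delta)$. Adding this to eq. (19) yields

$$\big|\mathbb E\,D_{\mathbf 1}W(P+\zeta)\big|\le C\sqrt n\,\ln(L/\delta).$$

Averaging eq. (16) over $p=P+\zeta$ now gives $|\Delta(0)|\le C\delta\ln(L/\delta)$. The two choices of $L$, together with eq. (4), prove eq. (5).

To obtain eq. (8), note that $\Omega\le2$, and let $t=\Omega/[C'\ln(4K/\Omega)]$. If $C'$ is large, then $t\le1/4$ and $Ct\ln(K/t)<\Omega$. Since $s\ln(K/s)$ increases on $(0,1/4]$, eq. (5) excludes $\delta\le t$.

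### D. A spiral rule for two opinions

We turn to eq. (6). Set

$$R=\eta^2,\qquad R_0=\eta^3/\Lambda,\qquad\lambda=1-C_1\eta,$$

where $C_1\ge16$ is an absolute constant to be fixed in section S1 F. We take $\eta$ smaller than an absolute constant, so that in particular $\lambda>0$.

Fix a smooth $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$, vanishes on $[2,\infty)$ and satisfies $|\psi'|\le2$. For $z\in\mathbb R^2$, let $J(z_1,z_2)=(z_2,-z_1)$ and define

$$\Pi(z)=\frac z{|z|}\int_0^{|z|}\psi(s/R)\,ds,\qquad\ell(t)=\int_t^\infty\psi(2s/R_0)\,\frac{ds}s,\qquad\sigma(z)=\ell(|z|)Jz,$$

with $\Pi(0)=\sigma(0)=0$.

The map $\Pi$ is odd, is bounded by $2R$, and equals the identity on $|z|\le R$. Its Jacobian is symmetric with eigenvalues in $[0,1]$.

The spiral $\sigma$ vanishes for $|z|\ge R_0$ and is bounded by $R_0$. With $\hat z=z/|z|$, its Jacobian is $\ell J+|z|\ell'\,(J\hat z)\hat z^T$. Since $|t\ell'(t)|\le1$, the symmetric part has operator norm at most $1/2$. Nevertheless, $\ell(t)\ge\ln(R_0/(2t))$.

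Now define

$$F(z,z')=\tfrac12\Pi(z)+\tfrac12\Pi(z')+\lambda\Lambda\,\psi(4|z|/R)\,\sigma(z-z').\tag{20}$$

Then $|F|\le3R$. Whenever we differentiate $F$, we first insert a factor $1-\psi(s/s_0)$ into the integral defining $\ell$. This makes $F$ smooth and preserves the upper bounds just stated. The original $F$ is the pointwise limit as $s_0\to0$, and eq. (2) passes to pointwise limits.

Let $A$ and $B$ be the symmetric parts of $\partial F/\partial z$ and $\partial F/\partial z'$. We claim that

$$A\succeq-\nu I,\qquad B\succeq-\nu I,\qquad0\preceq A+B\preceq(1+8\eta)I.\tag{21}$$

Outside the support of the last term of eq. (20), both matrices lie between $0$ and $I/2$. On that support, $|z|,|z'|\le R$, so

$$A=\tfrac12I+H+E,\qquad B=\tfrac12I-H.$$

Here $H$ comes from differentiating $\sigma$ and has operator norm at most $\lambda\Lambda/2$. The matrix $E$ comes from differentiating the cutoff and has operator norm at most $8\Lambda R_0/R=8\eta$. Since $\lambda\Lambda/2+8\eta\le\Lambda/2=\tfrac12+\nu$, eq. (21) follows.

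### E. Construction of the election

An election cannot recognize citizens by name, so we identify the blocs by their locations. We claim that there are absolute constants $C_2\ge1$ and $\kappa_1>0$ with the following property. If $m$ is the power of two with $C_2d\le m<2C_2d$, and $\rho=\kappa_1\sqrt d$, then there exist $s_1,\dots,s_m\in[-\frac12,\frac12]^d$ such that the $2m+1$ points $0,\pm s_k$ are more than $4\rho$ apart and

$$\frac1m\sum_k|v\cdot s_k|\ge\frac18\qquad\text{for all unit vectors }v.\tag{22}$$

To see this, draw the $s_k$ independently and uniformly. The variable $X=v\cdot s_k$ has $\mathbb EX^2=1/12$ and $\mathbb EX^4\le3/144$, so Hölder's inequality gives $\mathbb E|X|\ge1/6$. The contraction inequality [7, Theorem 4.12] states that, for independent random signs $\varepsilon_k$ and bounded $\mathcal A\subset\mathbb R^m$,

$$\mathbb E\sup_{a\in\mathcal A}\Big|\sum_k\varepsilon_k|a_k|\Big|\le2\,\mathbb E\sup_{a\in\mathcal A}\Big|\sum_k\varepsilon_ka_k\Big|.$$

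Combined with symmetrization, it gives

$$\mathbb E\sup_{|v|=1}\Big|\frac1m\sum_k|v\cdot s_k|-\mathbb E|v\cdot s_1|\Big|\le4\,\mathbb E\Big|\frac1m\sum_k\varepsilon_ks_k\Big|\le2\sqrt{d/m}.$$

For large $C_2$, eq. (22) therefore holds with probability at least $3/4$. The difference of any two of the $2m+1$ points has density at most $1$, and a ball of radius $4\rho$ has volume at most $(20\kappa_1)^d$. Separation thus fails with probability at most $(2m+1)^2(20\kappa_1)^d$. For small $\kappa_1$ this is below $1/2$ for every $d$, which proves the claim.

Assume $N\ge4C_2d$, and let $M=\lfloor N/(2m)\rfloor$. Then $N/2\le2mM\le N$.

Let $u$ be the unit vector of the first issue. Take $n$ columns of a Hadamard matrix of order $m$, and regard the resulting rows as vectors $h_1,\dots,h_m\in u^\perp$ with entries $\pm1$. Let $T_k$ be the $d\times2$ matrix with columns $u$ and $h_k$. Its operator norm is $\sqrt n$, and orthogonality of the Hadamard columns gives

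$$\frac1m\sum_kT_kT_k^T=I.\tag{23}$$

Given a profile, let $\bar x$ be its mean and let $\xi_i=x_i-\bar x$. Assign citizens to blocs with the weights

$$\beta^\pm_{ki}=\psi\!\left(\frac{|\xi_i\mp s_k|}\rho\right),\qquad w^\pm_{ki}=\frac{\beta^\pm_{ki}}{\eta M+\sum_l\beta^\pm_{kl}}.$$

Each bloc has total weight at most $1$. The $2m$ cutoffs have disjoint supports, so each citizen belongs to at most one bloc. Define

$$\Phi=\frac1m\sum_kT_k\sum_{i,j}w^+_{ki}\,w^-_{kj}\,F\big(T_k^T(\xi_i-s_k),\ T_k^T(\xi_j+s_k)\big),$$

$$Q=\min_{|v|=1}\frac1N\sum_i|v\cdot\xi_i|,\qquad\chi=\min(1,32Q).$$

The election is

$$y(x)=\bar x+\lambda\chi\Phi.\tag{24}$$

It is symmetric in the citizens and satisfies eq. (1). To check efficiency, note that eq. (23) and the Cauchy–Schwarz inequality give $|m^{-1}\sum_kT_kz_k|\le\max_k|z_k|$. Hence $|\Phi|\le3R$, and $|y-\bar x|\le96RQ\le Q/2$ for small $\eta$. On the other hand, $\sum_i\xi_i=0$ implies that for every unit vector $v$,

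$$\max_iv\cdot\xi_i\ge\frac1{2N}\sum_i|v\cdot\xi_i|\ge\frac Q2.$$

The convex hull of the opinions thus contains the ball of radius $Q/2$ about $\bar x$, and so it contains $y$.

### F. Backlash of the election

Let a group $G$ of $\gamma N$ citizens move with unit velocity $v$, and let a dot denote the time derivative. Along this motion $\Phi$ is smooth (with the regularization of section S1 D) and $\chi$ is Lipschitz. To prove eq. (2), it therefore suffices to show that $v\cdot\dot y\ge-\nu$ at almost every time. The mean moves with velocity $\gamma v$, and

$$\dot\xi_i=(\mathbf 1_G(i)-\gamma)v,\qquad\sum_i|\dot\xi_i|\le2\gamma N.$$

There are three contributions to the derivative of $v\cdot\chi\Phi$.

The first comes from the arguments of $F$. With $z=T_k^Tv$, eq. (21) shows that the term indexed by $(k,i,j)$ has derivative

$$z^T\big[\mathbf 1_G(i)A+\mathbf 1_G(j)B-\gamma(A+B)\big]z\ge-[\nu+\gamma(1+8\eta)]\,|z|^2.$$

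For each $k$, the weights $w^+_{ki}w^-_{kj}$ sum to at most $1$. By eq. (23), the average of $|T_k^Tv|^2$ is $1$. This contribution is therefore at least $-\nu-\gamma(1+8\eta)$.

The second comes from the weights. Since the cutoffs have disjoint supports,

$$\sum_{k,\pm,i}|\dot w^\pm_{ki}|\le\frac2{\eta M}\sum_{k,\pm,i}|\dot\beta^\pm_{ki}|\le\frac4{\eta M\rho}\sum_i|\dot\xi_i|\le\frac{8\gamma N}{\eta M\rho}.$$

In absolute value, this contribution is at most

$$\frac{3R\sqrt n}m\cdot\frac{8\gamma N}{\eta M\rho}\le\frac{96}{\kappa_1}\,\eta\gamma.$$

The third comes from $\chi$. We have $|\dot Q|\le N^{-1}\sum_i|\dot\xi_i|\le2\gamma$, so $|\dot\chi|\,|\Phi|\le192\eta^2\gamma$.

Adding the motion of the mean, we obtain

$$v\cdot\dot y\ge-\nu+\gamma\big[1-\lambda-(200+96/\kappa_1)\eta\big].$$

The choice $C_1=200+96/\kappa_1$ makes the bracket vanish. The election in eq. (24) thus has backlash at most $\nu$.

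### G. Swing of the election

Eq. (6) is trivial unless $\delta<\eta^3/4$, so assume this. For small $\eta$, we then have $\epsilon\le\min(\kappa_1,1/16)$ and $n\epsilon\le R/4$.

Let $x^\epsilon$ be the profile with $M$ citizens at each of the points $\pm(s_k+\epsilon h_k)$ and all remaining citizens at the origin. Then $\|x^\epsilon\|\le1$, $\|x^\epsilon-x^0\|=\epsilon$, and the mean is zero. Since $|\epsilon h_k|\le\rho$, each bloc consists of its intended $M$ citizens and has total weight $1/(1+\eta)$. Eqs. (22) and (23) give $Q\ge\frac12(\frac18-\epsilon)\ge\frac1{32}$, so $\chi=1$.

In every term with nonzero weight, the arguments of $F$ are $(0,n\epsilon)$ and $(0,-n\epsilon)$. The two $\Pi$ terms cancel, and the cutoff in eq. (20) equals $1$. Hence $y(x^0)=0$, while

$$u\cdot y(x^\epsilon)=\frac{\lambda^2}{(1+\eta)^2}\,2\Lambda n\epsilon\,\ell(2n\epsilon)\ge2(1-C\eta)\,\delta\ln\frac{\eta^3}{4\delta}.$$

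This proves eq. (6).

Finally, start from $x^0$ and move just one citizen at $s_1$ by $\epsilon h_1$. For small $\epsilon$, the weights and cutoffs are unchanged. The spiral is nonzero only in the pairs containing this citizen, where its argument is $(0,n\epsilon)$. Thus $u\cdot y$ changes by a positive constant times $\epsilon\ln(1/\epsilon)$, plus $O(\epsilon)$. The sensitivity to this citizen is infinite, even when $\nu=0$.

## S2. Supplementary Text

### A. Shifts measured by Euclidean distance

Let $\Omega_2^*$ be defined like $\Omega^*$, but with each citizen's shift and the change in outcome measured by Euclidean length. For fixed $d\ge2$, $\nu\ge0$ and $N\ge Cd$,

$$2\Lambda\sqrt{d-1}\le\liminf_{\epsilon\to0}\frac{\Omega_2^*(\epsilon)}{\epsilon\ln(1/\epsilon)}\le\limsup_{\epsilon\to0}\frac{\Omega_2^*(\epsilon)}{\epsilon\ln(1/\epsilon)}\le\Lambda\sqrt{2\pi(d-1)}.\tag{25}$$

The two ends differ by the factor $\sqrt{\pi/2}<1.26$. The lower bound follows from section S1 G, where each shift has length at most $\epsilon\sqrt n$.

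For the upper bound, let $u$ be any unit vector. Eqs. (12) and (13) remain valid if $C_0$ is allowed to depend on $d$. The components of the shifts along $u$ contribute at most $\Lambda\epsilon$. The remaining components $c_i\perp u$ satisfy

$$c_i=\sqrt{\pi/2}\ \mathbb E\big[\,|c_i|\operatorname{sign}(c_i\cdot Z)\,Z\,\big],$$

with $Z$ a standard Gaussian vector in $u^\perp$. Since $\mathbb E|Z|\le\sqrt n$, the shift $c$ lies in $\epsilon\sqrt{\pi n/2}$ times the convex hull of the shifts $p\otimes v$ with $\|p\|\le1$, $|v|=1$ and $v\perp u$. By Carathéodory's theorem, at most $Nn+1$ such shifts are needed, with weights $t_j$ summing to $1$. Applying eq. (13) to them in turn bounds their contribution by

$$\sum_j\omega\big(t_j\Lambda\epsilon\sqrt{\pi n/2}\big)=\Lambda\sqrt{2\pi n}\,\epsilon\ln(1/\epsilon)+O(\epsilon).$$

The error term depends only on $d$, $N$ and $\nu$, which proves eq. (25).

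### B. A brief review of related work

The closest work is [1], which introduced negative representation and proved that instability implies it on a line. Its multidimensional argument is an outline and gives no rate. Huang, Siegenfeld and Gelman [2] develop the matrix form of representation further. The one-issue bound $\Omega(\epsilon)\le\epsilon$ for $\nu=0$ is an instance of the Crandall–Tartar observation that order-preserving maps commuting with translations are nonexpansive [3]. We know of no earlier sharp bound for several issues.

Strategyproofness under Euclidean preferences implies $\nu=0$, as one sees by adding the two squared incentive constraints for a pair of reports. Jia [8] proves that unanimous strategyproof rules are continuous in every finite dimension. The response of such a rule to one citizen is then a projection onto a convex set, and so it is nonexpansive. Section S1 G shows that no Lipschitz bound survives if strategyproofness is weakened to the absence of negative representation.

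The planar ingredients are classical. The relation between strain and rotation goes back to John [4], the $\epsilon\ln(1/\epsilon)$ modulus is familiar from quasiconformal flows [5], and the extremal role of the logarithmic spiral is studied in [6]. Dacorogna and Gangbo [9] study the extension of maps with bounded strain, the condition in eq. (9). Growth of sensitivity with dimension also has a precedent. The Steiner point of a convex body has a Lipschitz constant of order $\sqrt d$ and has no continuous extension to infinite dimensions [10].

Our construction borrows the idea of correcting a pilot estimate by clipped residuals from one-step estimators [11]. Eq. (22) is a standard ingredient of random embeddings of Euclidean space into $\ell_1$ [12], and the Gaussian sign identity in section S2 A is the one behind the little Grothendieck inequality. The contributions of this paper are the exact constant in eq. (7), the anonymous and efficient elections that approach it with $O(d)$ citizens, and the uniform bound in eq. (5).
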